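# Valid Marginalization of Confidence for Random Unknowns via Profiling of Extended Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence for fixed unknowns cannot be treated as a probability, because integrating it over a general region can give high confidence to a false statement. This paper shows that for random unknowns the failure can be confined to a constant factor, and determines that factor. We call an additive confidence measure valid if it controls the error rate of any statement about the random unknowns, including one chosen after seeing the data, at every level and parameter value. A measure is valid if and only if it dominates a suitably modified extended likelihood. In regular models, the smallest total mass of a valid measure is asymptotically
$$\kappa=\prod_{k=1}^p\Big(\frac{1+\rho_k}{1-\rho_k}\Big)^{1/2},$$
where $\rho_1^2,\dots,\rho_p^2$ are the fractions of missing information. An explicit profile h-confidence is valid at every sample size, attains this bound, and is asymptotically the only measure that does so. In linear mixed models with known variance components the bound is exact for every design, whereas no constant multiple of the usual Bayesian or fiducial predictive distribution is valid.

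## 1 Introduction

The questions put to a fitted random effects model are seldom limited to one effect named in advance. An analyst asks for ranks, for the number of subjects above a threshold, or for the effect of the subject that looked best in the data. A Bayesian answers all of these by integrating one distribution. Fisher (1935) hoped that fiducial probability would offer the same convenience without a prior. For fixed unknowns this hope fails. Stein (1959) showed that marginalizing a joint fiducial distribution can give intervals with coverage near zero. By the false confidence theorem (Balch et al., 2019), any continuous distribution on the parameter space gives high confidence, with high probability, to some false statement.

Building on the h-likelihood of Lee and Nelder (1996), Lee and Lee (2023) carried confidence over to random unknowns. Their h-confidence is a modified extended likelihood whose integral over the fixed unknowns is a predictive distribution (PD). They obtained exact intervals in certain scalar models and proposed approximations for the others. They left two problems open: how to construct an h-confidence with a finite-sample guarantee in multi-parameter models, and whether the resulting PD can be marginalized.

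This paper treats the two problems together. We ask for a single PD such that

> every region with confidence at least $1-\alpha$ has coverage probability at least $1-K\alpha$,

for all $\alpha$ and all values of the fixed unknowns. The region may depend on the data in any way, so the guarantee passes to every marginal distribution and survives selection. For fixed unknowns no finite $K$ exists. For random unknowns in regular models, we show that the best $K$ converges to the largest value of $\kappa$ on the parameter set. The limit is finite even when all $n$ random effects of a binary or count model are predicted jointly from $n$ clusters of bounded size. For predicting an independent replication of an entire sample, it is $(1+\sqrt2)^p$ in every regular continuous model with $p$ parameters.

In Section 2, we review existing approaches and show what goes wrong in the one-way model. In Section 3, we characterize validity and introduce the profile h-confidence. Section 4 contains the main theorem, which gives the lower bound, a method attaining it, and uniqueness. Section 5 gives exact results for linear mixed models (LMMs), followed by concluding remarks in Section 6. The regularity conditions and all proofs are in the Appendix.

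## 2 Backgrounds

### 2.1 Predictive distribution approaches

Let $Y$ be the data, $V$ the vector of random unknowns, and $\theta\in\Theta\subset\mathbb R^p$ the fixed unknowns. The sample spaces are standard Borel, with $\sigma$-finite measures $dy$ and $dv$. The data may be discrete, but we assume throughout that $dv$ has no atoms. The extended and marginal likelihoods are
$$L_e(\theta,v;y)=f_\theta(y,v),\qquad L(\theta;y)=\int L_e(\theta,v;y)\,dv .$$
The usual PD has the form
$$c_F(v;y)=\int f_\theta(v\mid y)\,\pi(\theta;y)\,d\theta, \tag{1}$$
where $\pi$ is a posterior or a confidence density. The three approximate h-confidences of Lee and Lee (2023) give PDs of this form. They take $\pi$ to be the Jeffreys posterior, the normalized likelihood, or the asymptotic normal law of the maximum likelihood estimator.

The known coverage properties of PDs concern special regions. Coverage is exact for intervals based on a pivot (Lawless and Fredette, 2005) and for invariant regions in transformation models (Severini et al., 2002). For one future observation, quantile and highest density regions have coverage error $O(n^{-1})$ (Datta et al., 2000). These results do not cover a general function of a long vector $V$.

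### 2.2 Non-additive approaches

Cella and Martin (2020) required that, for each fixed set $A$, a predictor should rarely assign a small value to $A$ when $V$ falls in $A$. They argued that a probability distribution cannot achieve this without knowledge of the true law, and turned to non-additive plausibility functions. Syring et al. (2022) applied this approach to LMMs.

For fixed unknowns, Grünwald (2023) introduced the e-posterior $L(\theta;y)/g_\theta(y)$, where each $g_\theta$ is a density for the data. It gives frequentist risk bounds by maximization over $\theta$. All these methods give up additivity, and with it marginalization by integration or sampling. To our knowledge, the cost of keeping additivity has not been determined.

### 2.3 Motivation of a new modification

**Example 1 (LMM).** Let $V_i\sim N(\mu,\lambda)$ and $Y_{ij}\mid v_i\sim N(v_i,\sigma^2)$ for $i=1,\dots,n$ and $j=1,\dots,m$. Suppose the variances are known, and put $B=\sigma^2/(\sigma^2+m\lambda)$. The three choices of $\pi$ above coincide, and (1) gives exact intervals for every linear function of $V$.

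Now consider $\xi=|\bar V-\mu_0|$, the distance of the average cluster mean from a given standard $\mu_0$. Let $t_\alpha(y)$ be the $\alpha$-quantile of $\xi$ under (1). Section 5 shows that, when $\mu=\mu_0$,
$$P\{\xi\le t_\alpha(Y)\}\sim 2\alpha\Big\{\frac{B\log(1/\alpha)}{\pi(1-B)}\Big\}^{1/2}\qquad(\alpha\to0) \tag{2}$$
for every $n$. The ratio of actual to nominal error is unbounded, even for a function fixed in advance. However, it grows slowly, which suggests that a modest change to the PD could bound it. □

## 3 New h-confidence

### 3.1 Valid confidence densities

A *confidence density* is a measurable function $c(v;y)\in[0,\infty]$. We do not require it to integrate to one. Write
$$C(A;y)=\int_A c(v;y)\,dv,\qquad Z(y)=\int c(v;y)\,dv,$$
and call $Z$ the *mass*. A *statement* is a jointly measurable family of sets $A(y)$ of values of $v$.

**Definition.** A confidence density is *valid* if, for every $\theta\in\Theta$, every $\alpha\in(0,1)$ and every statement,
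$$P_\theta\{V\in A(Y),\ C(A(Y);Y)\le\alpha\}\le\alpha. \tag{3}$$

For sets that do not depend on $y$, (3) is the inequality of Cella and Martin (2020). Dependence on $y$ is needed to cover prediction regions. If $c$ is valid, any region to which the PD $c/Z$ gives probability at least $1-\alpha/Z(y)$ has coverage at least $1-\alpha$. Moreover, the image of $C$ under any function $\xi(y,v)$ satisfies (3) for $\xi$, with the same mass. Hence draws from $c/Z$ can be released together with the single number $Z$, and then used for a question that was not foreseen.

A PD has the property displayed in Section 1 exactly when $K$ times that PD is valid. Enlarging $c$ preserves validity, so the aim is to make the mass small.

### 3.2 Profile of a modified extended likelihood

With the convention $0/0=0$, define
$$g^c_\theta(y)=\operatorname*{ess\,sup}_v\frac{L_e(\theta,v;y)}{c(v;y)} .$$

**Theorem 1.** *The following are equivalent.*

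*(a) The confidence density $c$ is valid.*

*(b) $\int g^c_\theta(y)\,dy\le1$ for every $\theta$.*

*(c) For every $\theta$ there is a function $g_\theta\ge0$ with $\int g_\theta\,dy\le1$ such that $c(v;y)\ge L_e(\theta,v;y)/g_\theta(y)$ almost everywhere.*

*If a valid $c$ has mass one, then $c(v;y)=f_\theta(v\mid y)$ almost surely under every $P_\theta$.*

Thus mass one is impossible unless the conditional law of $V$ is free of $\theta$. Modifying the extended likelihood by a term depending on $(\theta,y)$, as Lee and Lee (2023) proposed, turns out to be necessary. The theorem also says that $\theta$ should then be removed by maximization. We therefore define the *profile h-confidence*
$$c_h(v;y)=\sup_{\theta\in\Theta}\frac{L_e(\theta,v;y)}{g_\theta(y)}, \tag{4}$$
where each $g_\theta$ is a probability density for $y$.

The implication from (c) to (a) is the argument of Grünwald (2023, Proposition 1), with the maximum taken inside the integral over $v$. If $g_\theta$ is free of $\theta$, then (4) is proportional to the profile predictive likelihood (Bjørnstad, 1990; Lee and Nelder, 2009). That is also a conditional form of the normalized maximum likelihood (Shtarkov, 1987; Grünwald, 2007). The optimal $g_\theta$ found below does depend on $\theta$.

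**Example 2 (a single observation).** In the example of Bayarri et al. (1988), $L_e=\theta v\exp\{-v(\theta+y)\}$ for $\theta,v,y>0$. The PD of Lee and Lee (2023) is $ye^{-yv}$, whose quantiles are exact. It has $g^c_\theta(y)=1/(ey)$, which is not integrable, so no multiple of it is valid. Consider instead the PD under which $yV$ is $\chi^2_1$. Then
$$g^c_\theta(y)=\sqrt{2\pi}\,\Big(\frac{3}{2e}\Big)^{3/2}\frac{\theta}{y^{1/2}(\theta+y/2)^{3/2}},\qquad \int_0^\infty g^c_\theta\,dy=\sqrt{2\pi}\,(3/e)^{3/2}<2.91 .$$
With one observation, every region of confidence $1-\alpha$ under this PD has coverage at least $1-2.91\alpha$ for all $\theta>0$. □

## 4 Asymptotic properties of the profile h-confidence

### 4.1 Fractions of missing information

Consider a sequence of models indexed by $n$, in which the dimension of $V$ may grow arbitrarily. Let $I(\theta)$ and $I_e(\theta)$ be the limits of $n^{-1}$ times the Fisher information in $Y$ and in $(Y,V)$. The eigenvalues $\rho_1^2,\dots,\rho_p^2\in[0,1)$ of $I_e^{-1}(I_e-I)$ are the fractions of missing information, which govern the convergence of the EM algorithm (Dempster et al., 1977). Put
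$$\kappa(\theta)=\prod_{k=1}^p\Big(\frac{1+\rho_k}{1-\rho_k}\Big)^{1/2}, \tag{5}$$
and let $\Sigma(\theta)$ be the positive semi-definite solution of $\Sigma I\Sigma=I^{-1}-I_e^{-1}$.

Mixing the likelihood to obtain a density is the device of Robbins (1970), and Grünwald (2023) used mixtures centered at $\theta$. We use
$$g_\theta(y)=\int L(\theta+z/\sqrt n;\,y)\,Q_\theta(dz),\qquad Q_\theta=(1-\varepsilon)N(0,\Sigma(\theta))+\varepsilon\,\mathrm{Cauchy}_p . \tag{6}$$
Here $\mathrm{Cauchy}_p$ has density proportional to $(1+|z|^2)^{-(p+1)/2}$. The normal component determines the constant, and the Cauchy component suppresses distant values of $\theta$ in (4).

### 4.2 Optimality and uniqueness

The conditions in the Appendix ask for a compact parameter set, moments of the extended score, a $\sqrt n$-consistent estimator with bounded moments, and local asymptotic normality of $L$ and $L_e$ in $\theta$. The random unknowns need not be approximately normal or consistently predictable. Let $K_n$ be the infimum of the constants $K$ for which $K$ times some PD is valid.

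**Theorem 2.** *Assume R1–R3.*

*(a) The profile h-confidence defined by (4) and (6) is valid for every $n$ and every $\varepsilon\in(0,1)$. Its mass satisfies $Z\le\kappa(\theta)/(1-\varepsilon)+o_p(1)$ under $P_\theta$, uniformly in $\theta\in\Theta$. There is a sequence $\varepsilon_n\to0$ for which $Z\le\kappa(\theta)+o_p(1)$ uniformly.*

*(b) Let $\theta$ be an interior point of $\Theta$. If any sequence of valid confidence densities has $Z\le K+o_p(1)$ under $P_\theta$, then $K\ge\kappa(\theta)$.*

*(c) If two valid sequences $c$ and $c'$ both have mass at most $\kappa(\theta)+o_p(1)$ under every $P_\theta$, then for every $\delta>0$,*
$$\int_\Theta P_\theta\Big\{\int|c(v;Y)-c'(v;Y)|\,dv>\delta\Big\}\,d\theta\to0 .$$

*(d) $K_n\to\max_{\theta\in\Theta}\kappa(\theta)$.*

Part (b) holds at every interior point, so there is no analog of superefficiency. The two extremes of (5) are familiar. If $V$ adds negligible information about $\theta$, then $\kappa=1$ and validity is asymptotically free. If $V$ comes close to revealing $\theta$, then some $\rho_k$ approaches one and $\kappa$ diverges, in agreement with the false confidence theorem.

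**Corollary 3.** *Let $(Y_i,V_i)$, $i=1,\dots,n$, be independent and identically distributed clusters, and let $V=(V_1,\dots,V_n)$. Let $\Theta$ be compact and convex with non-empty interior. Suppose that on an open set containing $\Theta$:*

*(i) $f_\theta(y_1,v_1)$ and $f_\theta(y_1)$ are positive and continuously differentiable in $\theta$, with continuous positive definite information matrices;*

*(ii) the law of $Y_1$ identifies $\theta$;*

*(iii) every moment of $\nabla_\theta\log f_\theta(Y_1,V_1)$ under $P_\theta$ is locally bounded in $\theta$.*

*Then the conclusions of Theorem 2 hold.*

Random covariates and cluster sizes can be included in $Y_i$. When these are bounded and the design gives identifiability and non-singular information, the corollary covers LMMs with unknown positive variance components, Poisson-gamma models, and logistic and Poisson models with normal random effects.

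**Example 3 (replication).** Let $V_1,\dots,V_n$ be a future sample from the same continuous model as $Y_1,\dots,Y_n$. Then $I_e=2I$, every $\rho_k^2$ equals $1/2$, and $K_n\to(1+\sqrt2)^p$. The limit depends on the model only through its dimension. □

## 5 Small sample properties in LMMs

Consider an LMM with known variance components and any design, including crossed or spatial designs. Let $V$ be any vector of random effects, mixed effects or future responses such that
$$Y\sim N(X\beta,\Omega),\qquad V\mid y\sim N(\nu(y)+D\beta,\ W),\qquad\beta\in\mathbb R^p,$$
with $X$ of full column rank and $\Omega,W$ positive definite. Define $\rho_k$, $\kappa$ and $\Sigma$ from
$$I=X^\top\Omega^{-1}X,\qquad I_e=I+D^\top W^{-1}D .$$
Choose coordinates for $\beta$ in which $I$ is the identity, $I_e$ is diagonal, and $\rho_k>0$ exactly for $k\le r$. Let $d_k$ be the $k$th column of $D$, which vanishes for $k>r$. The best linear unbiased predictor is $\widehat v=\nu(y)+D\widehat\beta$. The PD (1) with the flat-prior posterior is $N(\widehat v,\ W+\sum_{k\le r}d_kd_k^\top)$.

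**Theorem 4.** *(a) With $g_\beta(y)=\int L(\beta+z;y)\,N(dz;0,\Sigma)$, the profile h-confidence is $\kappa$ times the density of*
$$N\Big(\widehat v,\ W+\sum_{k\le r}(1+\rho_k^{-1})\,d_kd_k^\top\Big).$$
*No valid confidence density has $\sup_yZ(y)<\kappa$.*

*(b) Let $r\ge1$. For each $\beta$, the supremum of the non-coverage probability over regions with confidence at least $1-\alpha$ under the flat-prior PD is asymptotic, as $\alpha\to0$, to*
$$\frac{\alpha\,\{\log(1/\alpha)\}^{r/2}}{\Gamma(r/2+1)}\prod_{k\le r}\frac{\rho_k}{(1-\rho_k^2)^{1/2}} .$$
*Hence no constant multiple of that PD is valid.*

The optimal PD keeps the usual point predictor and multiplies the variance due to estimating $\beta_k$ by $1+1/\rho_k$. Variance inflation by other factors is known to be optimal under divergence losses (Aitchison, 1975; Ghosh et al., 2008). We also note that $\log\kappa$ equals Wyner's common information for Gaussian vectors with canonical correlations $\rho_k$ (Sula and Gastpar, 2019), although our proofs do not use this.

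**Example 1 (continued).** For the vector of all $n$ cluster means, $I=n(1-B)/\lambda$ and $I_e=n/\lambda$, so $\rho^2=B$. To sample from the optimal PD, draw $\mu^*\sim N(\bar y,(1+B^{-1/2})/I)$ and then draw $V$ from $f_{\mu^*}(v\mid y)$. When $B=0.2$, every region of confidence $1-\alpha$ has coverage at least $1-1.62\alpha$, for every $n$. This includes regions for ranks, selected means, and the function in (2). If only one cluster mean named in advance is taken as the random unknown, then $\rho^2=B/\{B+n(1-B)\}$ and $\kappa=1+O(n^{-1/2})$. □

## 6 Conclusion

Confidence for random unknowns can be integrated like a probability, provided its total mass is allowed to exceed one. Every valid choice dominates a modified extended likelihood. The smallest mass is determined by the fractions of missing information, and it is attained by dividing the extended likelihood by a smoothed marginal likelihood and then profiling.

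The guarantee is an inequality, and it averages over $V$ rather than conditioning on its realized value. Compactness matters in Theorem 2, since $\kappa$ can diverge as a variance component tends to zero. For one interval chosen in advance, a method tailored to that interval can be shorter. We have not determined the best constant when statements are restricted to quantiles of data-free functions of $V$, for which $\kappa$ is an upper bound. Efficient computation of (4) outside LMMs also remains to be studied.

## Appendix: Proofs

In Theorem 2, $\Theta$ is compact and convex with non-empty interior. It lies in the interior of a compact convex set $\Theta^+$ on which the model is defined. In (6), a point outside $\Theta^+$ is replaced by its nearest point in $\Theta^+$. We assume the following.

- **(R1)** $L_e$ is positive and continuously differentiable in $\theta$. Every moment of $|n^{-1/2}\nabla_\theta\log L_e|$ under $P_\theta$ is bounded uniformly in $n$ and $\theta\in\Theta^+$.
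- **(R2)** There is an estimator $\widehat\theta(Y)$ such that every moment of $\sqrt n|\widehat\theta-\theta|$ under $P_\theta$ is bounded uniformly in $n$ and $\theta\in\Theta^+$.
- **(R3)** $I$ and $I_e$ are continuous and positive definite on $\Theta$. Whenever $\theta_n\to\theta_0$ in $\Theta$, there are statistics $S_n(Y)\Rightarrow N(0,I(\theta_0))$ under $P_{\theta_n}$ such that, for each $h$,
$$\log\frac{L(\theta_n+h/\sqrt n;Y)}{L(\theta_n;Y)}=h^\top S_n-\tfrac12h^\top I(\theta_0)h+o_p(1).$$
The same holds for $L_e$, with statistics $S_{e,n}(Y,V)$ and the matrix $I_e(\theta_0)$.

Below, $C_0$ denotes a finite constant that is free of $n$ and may change between lines.

### A.1 Proof of Theorem 1

Parts (b) and (c) are equivalent: take $g_\theta=g^c_\theta$ in one direction, and note $g^c_\theta\le g_\theta$ in the other.

Assume (b). For almost every $y$ with $C(A(y);y)\le\alpha$, we have $\int_{A(y)}L_e\,dv\le\alpha g^c_\theta(y)$. Integrating over these $y$ gives (3).

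Assume (a) and fix $\theta$. Replacing $dv$ by an equivalent probability measure does not change $g^c_\theta$. By the isomorphism theorem for atomless standard probability spaces, we may take $dv$ to be Lebesgue measure on $[0,1]$. For $j\ge2$, let $t(y)=(1-1/j)\min\{g^c_\theta(y),j\}$. When $t(y)>0$, the set $F(y)=\{v:L_e>t(y)c\}$ has positive measure, so $d(y)=\int_{F(y)}L_e\,dv>0$.

If $t(y)>0$ and $\alpha t(y)\le d(y)<\infty$, let $A(y)=F(y)\cap[0,u(y)]$, where $u(y)$ is the least number giving $\int_{A(y)}L_e\,dv=\alpha t(y)$. Otherwise let $A(y)$ be empty. This is a measurable statement, and $C(A(y);y)\le\alpha$ because $c<L_e/t$ on $F(y)$. Hence (3) gives
$$\int_{\{d\ge\alpha t\}}t(y)\,dy\le1 .$$
Letting $\alpha\to0$ and then $j\to\infty$ proves (b).

Finally, let $Z=1$. Integrating $L_e\le g^c_\theta c$ over $v$ gives $L\le g^c_\theta$, and (b) forces equality almost everywhere. Then $L_e\le Lc$ with equal integrals, so $L_e=Lc$ almost everywhere. □

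### A.2 Calculations for quadratic log-likelihoods

Take coordinates in which $I$ is the identity and $J=I_e-I=\mathrm{diag}(j_k)$. Then $j_k=\rho_k^2/(1-\rho_k^2)$, which we order to be positive exactly for $k\le r$, and $\Sigma=\mathrm{diag}(\rho_k)$. Let $\phi$ be the standard normal density. For $s,t,h\in\mathbb R^p$, put
$$\Lambda^\circ(h)=\frac{\phi(h-s)}{\phi(s)},\qquad \Lambda^\circ_e(h)=\Lambda^\circ(h)\,e^{h^\top t-h^\top Jh/2},\qquad G^\circ(h)=\int\Lambda^\circ(h+z)\,N(dz;0,\Sigma),$$
$$a=h-s,\qquad b_k=\frac{t_k-j_ks_k}{\{j_k(1+j_k)\}^{1/2}}\quad(k\le r).$$
Fix $s$, and let $\mathrm E_t$ denote expectation over $t\sim N(0,J)$. Weighting by $e^{h^\top t-h^\top Jh/2}$ changes the law of $t$ to $N(Jh,J)$. Under that law,
$$b_k\sim N(\rho_ka_k,\ 1-\rho_k^2)\quad\text{independently}. \tag{7}$$

*The profile.* Normal convolution gives
$$\frac{\Lambda^\circ(h)}{G^\circ(h)}=\prod_{k\le r}(1+\rho_k)^{1/2}\exp\Big\{-\frac{\rho_ka_k^2}{2(1+\rho_k)}\Big\}.$$
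Also,
$$h^\top t-\tfrac12h^\top Jh=s^\top t-\tfrac12s^\top Js+a^\top(t-Js)-\tfrac12a^\top Ja .$$
We have $t_k=0$ almost surely for $k>r$, and $j_k+\rho_k/(1+\rho_k)=\rho_k/(1-\rho_k^2)$. Maximizing over $a$ therefore gives
$$\sup_h\frac{\Lambda^\circ_e(h)}{G^\circ(h)}=e^{s^\top t-s^\top Js/2}\prod_{k\le r}(1+\rho_k)^{1/2}\exp\Big\{\frac{\rho_kb_k^2}{2(1-\rho_k^2)}\Big\}. \tag{8}$$
By (7) with $a=0$, the leading factor makes $b_k\sim N(0,1-\rho_k^2)$. The $k$th factor of the product turns this density into $\{(1+\rho_k)/(1-\rho_k)\}^{1/2}$ times the $N(0,1+\rho_k)$ density. Thus
$$\mathrm E_t\sup_h\{\Lambda^\circ_e(h)/G^\circ(h)\}=\kappa\quad\text{for every }s. \tag{9}$$

*A partition.* Divide $[-R,R]^r$ into disjoint cubes $U_i$ of side $\eta$, and put $U_i^+=U_i\times[-R,R]^{p-r}$. Let $\pi_i$ be the probability that $a\in U_i^+$ and $b\in U_i$, when $a$ is standard normal and $b$ given $a$ follows (7). By Fubini's theorem,
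$$\mathrm E_t\Big[1\{b\in U_i\}\,\phi(s)\int_{s+U_i^+}\Lambda^\circ_e(h)\,dh\Big]=\pi_i\quad\text{for every }s. \tag{10}$$
Let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$, so that
$$\phi_\rho(x,x)=\frac{e^{-x^2/(1+\rho)}}{2\pi(1-\rho^2)^{1/2}} .$$
As $\eta\to0$ and then $R\to\infty$, Riemann approximation gives
$$\Pi:=\Big(\sum_i\pi_i^{1/2}\Big)^2\to\prod_{k\le r}\Big(\int\phi_{\rho_k}(x,x)^{1/2}dx\Big)^2=\prod_{k\le r}\frac{1+\rho_k}{(1-\rho_k^2)^{1/2}}=\kappa. \tag{11}$$
If $r=0$, use one cell with no restriction on $b$.

### A.3 Two lemmas

The first lemma is a Sobolev bound in the style of Ibragimov and Has'minskii (1981). Write $\mathcal B_H=\{h:|h|\le H\}$ and $q=p+1$.

**Lemma 5.** *Fix $H$. For all large $n$ and all $\theta\in\Theta$, there is a function $M_\theta(y,v)$ such that, for $h,h'\in\mathcal B_H$,*
$$L_e(\theta+h/\sqrt n)\le M_\theta,\qquad|L_e(\theta+h/\sqrt n)-L_e(\theta+h'/\sqrt n)|\le M_\theta|h-h'|^{1/q},$$
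*and, for every measurable $w\ge0$,*
$$\iint wM_\theta\,dv\,dy\le C_0\sup_{h\in\mathcal B_H}\big(\mathrm E_{\theta+h/\sqrt n}\,w^2\big)^{1/2}. \tag{12}$$

*Proof.* Let $u(h)=L_e(\theta+h/\sqrt n)^{1/q}$. Since $q>p$, Morrey's inequality bounds both the supremum of $u$ on $\mathcal B_H$ and its Hölder constant of order $1-p/q=1/q$ by $C_0\{\int_{\mathcal B_H}(u^q+|\nabla u|^q)\,dh\}^{1/q}$. The first two bounds therefore hold with
$$M_\theta=C_0\int_{\mathcal B_H}\big[L_e\,\{1+|n^{-1/2}\nabla_\theta\log L_e|^q\}\big]_{\theta+h/\sqrt n}\,dh .$$
The Cauchy–Schwarz inequality and R1 give (12). □

Now fix $\theta_n\to\theta_0$ in $\Theta$. Write $P_h$ and $\mathrm E_h$ for the law and expectation at $\theta_n+h/\sqrt n$. Unmarked probabilities and expectations refer to $h=0$. Let $\Lambda(h)$ and $\Lambda_e(h)$ be the two likelihood ratios in R3, so that $\Lambda(h)=\mathrm E\{\Lambda_e(h)\mid Y\}$. Put $T_n=S_{e,n}-S_n$. We use the coordinates of A.2 at $\theta_0$, but continue to measure lengths and balls in the original norm. The quantities of A.2 are evaluated at $(s,t)=(S_n,T_n)$.

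By R3 and Le Cam's first lemma, $P_h$ is contiguous to $P_0$ for each $h$. Lemma 5 makes $h\mapsto P_h$ equicontinuous in total variation. Hence
$$P_0(E_n)\to0\quad\text{implies}\quad\sup_{h\in\mathcal B_H}P_h(E_n)\to0. \tag{13}$$
By (12) and (13), $\sup_{\mathcal B_H}\Lambda_e$ is uniformly integrable, and so is $\sup_{\mathcal B_H}\Lambda$. The Hölder constants of $\Lambda_e$ and $\Lambda$ have bounded expectations. The expansions in R3 are therefore locally uniform:
$$\sup_{\mathcal B_H}|\Lambda-\Lambda^\circ|+\sup_{\mathcal B_H}|\Lambda_e-\Lambda^\circ_e|=o_p(1). \tag{14}$$

**Lemma 6.** *The matrix $J$ is positive semi-definite. Suppose that, on the event $S_n\in\mathcal B_{H'}$, the variables $X_n\ge0$ are uniformly integrable and $X_n=\psi(S_n,T_n)+o_p(1)$. Suppose $\psi$ is continuous almost everywhere under $N(0,I)\otimes N(0,J)$. If $\mathrm E_t\psi(s,t)\le x$ for all $s$, then $\mathrm E(X_n\mid Y)\le x+o_p(1)$ on that event. The same holds with both inequalities reversed.*

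*Proof.* Let $\chi_n$ be any indicators depending only on $Y$. By tightness, every subsequence has a further one along which $(\chi_n,S_n,T_n)\Rightarrow(\chi,S,T)$. For bounded continuous $f$,
$$\mathrm E\{f(\chi_n,S_n)\Lambda_e(h)\}=\mathrm E\{f(\chi_n,S_n)\Lambda(h)\}.$$
Uniform integrability lets us pass to the limit, which yields $\mathrm E(e^{h^\top T}\mid\chi,S)=e^{h^\top Jh/2}$ almost surely. This holds simultaneously for rational $h$, and hence for all $h$. Thus $J$ is positive semi-definite, and $T\sim N(0,J)$ independently of $(\chi,S)$.

For $\delta>0$, let $\chi_n$ indicate that $S_n\in\mathcal B_{H'}$ and $\mathrm E(X_n\mid Y)>x+\delta$. Along such a subsequence,
$$(x+\delta)\,\mathrm E\chi_n\le\mathrm E(\chi_nX_n)\to\mathrm E\{\chi\,\psi(S,T)\}\le x\,\mathrm E\chi .$$
So $\mathrm E\chi=0$, and therefore $\mathrm E\chi_n\to0$. The reversed case is identical. □

### A.4 Proof of Theorem 2

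**(a)** The proof of Lemma 5, applied on $\Theta^+$ for fixed $n$, shows that $\sup_\theta L_e$ is integrable. Hence $L$ and $g_\theta$ are continuous in $\theta$ for almost every $y$, and (4) is measurable. Each $g_\theta$ is a probability density, so Theorem 1 gives validity.

Since $\Theta$ is compact and $\kappa$ is continuous, it suffices to bound the mass along sequences $\theta_n\to\theta_0$. Fix $H\ge4$ and write $\theta=\theta_n+h/\sqrt n$. Then $Z\le Z_1+Z_2$, where the supremum in (4) is restricted to $|h|\le H$ for $Z_1$ and to $|h|>H$ for $Z_2$.

*The near part.* Fix $H'$ and $\delta>0$, and work on the event $S_n\in\mathcal B_{H'}$. There $G^\circ$ is bounded away from zero on $\mathcal B_H$. Keep only the normal component of (6), restricted to a sufficiently large ball. By (14) and the continuity of $\Sigma$, outside an event of vanishing probability,
$$g_\theta(Y)/L(\theta_n;Y)\ge(1-\varepsilon)(1-\delta)\,G^\circ(h)$$
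for all $\theta\in\Theta$ with $|h|\le H$. Consequently,
$$Z_1\le\frac{\mathrm E\{\sup_{\mathcal B_H}(\Lambda_e/G^\circ)\mid Y\}}{(1-\varepsilon)(1-\delta)} .$$
Apply Lemma 6 with the continuous function $\psi=\sup_{\mathcal B_H}(\Lambda_e^\circ/G^\circ)$, whose mean is at most $\kappa$ by (9). Since $S_n$ is tight and $H'$ and $\delta$ are arbitrary, $Z_1\le\kappa(\theta_0)/(1-\varepsilon)+o_p(1)$.

*The far part.* Choose a maximal 1-separated set $\{h_i\}$ among the points with $|h|>H$ and $\theta\in\Theta$. The unit balls around the $h_i$ cover these points. Let $M_i$ be the function of Lemma 5 at $\theta_n+h_i/\sqrt n$ with radius one, and put $\bar M_i(y)=\int M_i\,dv$. For $h$ in the $i$th ball, the Cauchy component gives
$$g_\theta(y)\ge\varepsilon C_0^{-1}|h_i|^{-p-1}L(\theta_n;y)\,\bar\Lambda,\qquad\bar\Lambda=\int_{\mathcal B_1}\Lambda(h')\,dh' .$$
Here $1/\bar\Lambda=O_p(1)$ by (14). Thus
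$$Z_2\le\frac{C_0N_n}{\varepsilon\bar\Lambda},\qquad N_n=\sum_i|h_i|^{p+1}\frac{\bar M_i(Y)}{L(\theta_n;Y)} .$$

Let $E_n=\{\sqrt n|\widehat\theta-\theta_n|\le H/2\}$. By R2, its complement has probability at most $C_0/H$. On $E_n$, every $\theta$ in the $i$th ball satisfies $\sqrt n|\widehat\theta-\theta|\ge|h_i|/4$. So $P_\theta(E_n)\le C_0|h_i|^{-4p-4}$ for these $\theta$, again by R2. Now (12) gives
$$\mathrm E(1_{E_n}N_n)\le C_0\sum_i|h_i|^{-p-1}\le C_0/H,$$
with constants free of $H$. Hence $\lim_{H\to\infty}\limsup_nP(Z_2>\delta)=0$ for each $\delta>0$.

This proves the bound for fixed $\varepsilon$. As the bound is uniform in $\theta$, a diagonal argument gives $\varepsilon_n$.

**(b)** Take $\theta_n=\theta_0$ in the interior of $\Theta$. Let $c$ be any valid sequence, and put $\zeta=\min(\kappa/Z,2)$. We prove the stronger inequality
$$\limsup_{H\to\infty}\limsup_{n\to\infty}\frac1{\mathrm{vol}\,\mathcal B_H}\int_{\mathcal B_H}\mathrm E_h\zeta\,dh\le1. \tag{15}$$

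Define $e(h)=g^c_{\theta_0+h/\sqrt n}(Y)/L(\theta_0;Y)$. By Theorem 1, $\mathrm Ee(h)\le1$ on any fixed ball once $n$ is large. Fix a partition from A.2, and choose $d$ so that every $U_i^+$ lies in $\mathcal B_d$. The statements $A_i=\{v:b\in U_i\}$ are disjoint. Put
$$w_i=\mathrm E\Big[1_{A_i}\,\phi(S_n)\int_{S_n+U_i^+}\Lambda_e(h)\,dh\ \Big|\ Y\Big].$$
Let $H'=H+\sqrt H$ and $E_n'=\{S_n\in\mathcal B_{H'}\}$. By (10), (14) and Lemma 6, $w_i=\pi_i+o_p(1)$ on $E_n'$.

When $Z<\infty$, the definition of $g^c$ gives, almost surely,
$$w_i\le C(A_i;Y)\,\phi(S_n)\int_{S_n+U_i^+}e(h)\,dh .$$
We take square roots, sum, and apply the Cauchy–Schwarz inequality, as in the square-root rule for a bookmaker facing an insider (Shin, 1991). On $E_n'$ this gives
$$\Big(\sum_iw_i^{1/2}\Big)^2\le Z\,\phi(S_n)\int_{\mathcal B_{H'+d}}e(h)\,dh .$$
Multiply by $\zeta/\phi(S_n)$, which is bounded on $E_n'$ and vanishes when $Z=\infty$. Taking expectations yields
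$$\limsup_n\mathrm E\{1_{E_n'}\,\zeta/\phi(S_n)\}\le(\kappa/\Pi)\,\mathrm{vol}\,\mathcal B_{H'+d}. \tag{16}$$

On the other hand,
$$\int_{\mathcal B_H}\mathrm E_h\zeta\,dh\le\mathrm E\Big\{1_{E_n'}\,\zeta\int_{\mathcal B_H}\Lambda\,dh\Big\}+2\int_{\mathcal B_H}P_h(S_n\notin\mathcal B_{H'})\,dh .$$
We have $\int_{\mathbb R^p}\Lambda^\circ dh=1/\phi(S_n)$. By (14) and uniform integrability, the limit superior of the first term is therefore bounded by (16). By Le Cam's third lemma, $S_n-h$ is asymptotically standard normal under $P_h$. So the limit superior of the second term is $o(\mathrm{vol}\,\mathcal B_H)$ as $H\to\infty$. Since $\mathrm{vol}\,\mathcal B_{H'+d}/\mathrm{vol}\,\mathcal B_H\to1$, the left side of (15) is at most $\kappa/\Pi$. Now (11) proves (15).

If $Z\le K+o_p(1)$ with $K<\kappa$, contiguity gives $\liminf_n\mathrm E_h\zeta\ge\min(\kappa/K,2)>1$ for every $h$. By Fatou's lemma this contradicts (15). The argument applies equally along a subsequence.

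**(c)** The geometric mean $c''=(cc')^{1/2}$ satisfies $g^{c''}_\theta\le(g^c_\theta g^{c'}_\theta)^{1/2}$. It is therefore valid, by Theorem 1 and the Cauchy–Schwarz inequality. When the masses $Z$ and $Z'$ of $c$ and $c'$ are finite, its mass is
$$Z''=\tfrac12(Z+Z'-\Delta),\qquad\Delta=\int(\sqrt c-\sqrt{c'})^2\,dv .$$
Set $\Delta=\infty$ otherwise. Fix $\delta\in(0,1)$ and an interior point $\theta_0$. By contiguity, under every $P_h$,
$$\min(\kappa/Z'',2)\ge1+\frac{\delta}{2\kappa}1\{\Delta>\delta\}-o_p(1).$$

Let $u_n(\theta)=P_\theta(\Delta>\delta)$ on $\Theta$, and $u_n=0$ elsewhere. Let $\bar u_{n,H}(\theta)$ be the average of $u_n(\theta+h/\sqrt n)$ over $h\in\mathcal B_H$. By (15) applied to $c''$, $\lim_H\limsup_n\bar u_{n,H}(\theta)=0$ at every interior point. Fubini's theorem gives $\int_\Theta u_n=\int_\Theta\bar u_{n,H}+o(1)$ for fixed $H$. The reverse Fatou lemma, applied in $n$ and then in $H$, gives $\int_\Theta u_n\to0$. The claim follows from
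$$\int|c-c'|\,dv\le\{2\Delta(Z+Z')\}^{1/2}.$$

**(d)** Part (b) along subsequences and the continuity of $\kappa$ give $\liminf K_n\ge\max\kappa$.

Conversely, fix $K>\max\kappa$. Let $c_h$ be the density in (a) with $\varepsilon_n$, and put $F_n=\{Z>K\}$. By (a) and (13), $P_\theta(F_n)\to0$ uniformly over all $\theta$ within $n^{-1/2}$ of $\Theta$. We replace $c_h$ on $F_n$ as follows.

Take a maximal $n^{-1/2}$-separated set $\{\theta_i\}$ in $\Theta$, with functions $M_i$ and $\bar M_i$ from Lemma 5 with radius one. Put
$$\omega_i(y)=C_1^{-1}\big(1+\sqrt n|\theta_i-\widehat\theta(y)|\big)^{-p-1},$$
where $C_1$ is free of $n$ and large enough that $\sum_i\omega_i\le1$ always. Define $c=\sum_i\omega_iM_i/\bar M_i$ on $F_n$, and $c=c_h$ elsewhere. Its mass is at most $K$.

Each $\theta\in\Theta$ is within $n^{-1/2}$ of some $\theta_i$, and then $g^c_\theta\le\bar M_i/\omega_i$ on $F_n$. By (12), the Cauchy–Schwarz inequality and R2,
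$$\int g^c_\theta\,dy\le1+C_0\sup_{|h|\le1}P_{\theta_i+h/\sqrt n}(F_n)^{1/4}\le1+\delta_n,$$
where $\delta_n\to0$ is free of $\theta$. Hence $(1+\delta_n)c$ is valid. Scaling it up for each $y$ to have mass exactly $(1+\delta_n)K$ preserves validity. Thus $\limsup K_n\le K$. □

### A.5 Proof of Corollary 3

Take $\Theta^+$ to be a small closed neighborhood of $\Theta$. We use Propositions 2.1.1 and 2.1.2 of Bickel et al. (1993). They state that a continuously differentiable family of densities with continuous non-singular information is continuously differentiable in quadratic mean, and that its product models are locally asymptotically normal uniformly on compact sets. Applied to both families in (i), this gives R3.

The extended score is a sum of independent centered terms, so (iii) and Rosenthal's inequality give R1.

For R2, note that $\mathrm E_\theta\tau(Y_1)$ is continuously differentiable for bounded $\tau$, and its derivative is the covariance of $\tau$ with the score. At any given $\theta$, a truncation of the score at a high enough level makes this derivative non-singular. Its mean is then bi-Lipschitz near $\theta$. By (ii), the mean of some indicator separates neighborhoods of any two distinct parameter values. Compactness of $\Theta^+\times\Theta^+$ now gives one bounded vector $\tau$ with
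$$|\theta-\theta'|\le C_0|\mathrm E_\theta\tau-\mathrm E_{\theta'}\tau|\qquad(\theta,\theta'\in\Theta^+).$$
Let $\widehat\theta$ be a measurable minimizer over $\Theta^+$ of $|\bar\tau-\mathrm E_\theta\tau|$, where $\bar\tau$ is the sample mean. Then $|\widehat\theta-\theta|\le2C_0|\bar\tau-\mathrm E_\theta\tau|$, and Hoeffding's inequality gives R2. □

### A.6 Proof of Theorem 4

Put $h=\beta$, $s=\widehat\beta$ and $t=D^\top W^{-1}\{v-\nu(y)\}$. The likelihood ratios against $\beta=0$ are exactly $\Lambda^\circ$ and $\Lambda^\circ_e$. Under $\beta=0$, $s$ is standard normal and $t\sim N(0,J)$ independently of $Y$.

**(a)** The profile h-confidence is $f_0(v\mid y)$ times (8). The leading factor of (8) changes $f_0$ into $f_{\widehat\beta}$. The other factors multiply the mass by $\kappa$ and change the variance of $b_k$ to $1+\rho_k$, leaving the law of $v$ given $b$ unchanged. Adding $(1+\rho_k^{-1})d_kd_k^\top$ to the covariance $W$ changes the normalized law in the same way, because
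$$\frac{j_k+j_k^2(1+\rho_k^{-1})}{j_k(1+j_k)}=1+\rho_k .$$

For the lower bound, the proof of (16) applies with $w_i=\pi_i$ exactly, by (10). If $Z\le K$ everywhere, it gives
$$\min(\kappa/K,2)\,\mathrm{vol}\,\mathcal B_{H'}\le(\kappa/\Pi)\,\mathrm{vol}\,\mathcal B_{H'+d}.$$
Letting $H'\to\infty$ and using (11) gives $K\ge\kappa$.

**(b)** Keep only the first $r$ coordinates of $a=\beta-\widehat\beta$. Under $P_\beta$, the pairs $(a_k,b_k)$ are independent with densities $\phi_{\rho_k}$. Under $c_F$, the vector $b$ is standard normal for every $y$. Since $b$ is sufficient for $\beta$ in $f_\beta(v\mid y)$,
$$\frac{f_\beta(v\mid y)}{c_F(v;y)}=\frac{\varphi(a\mid b)}{\phi(a)},$$
where $\varphi(\cdot\mid b)$ is the product of the $N(\rho_kb_k,1-\rho_k^2)$ densities. Its maximum is $\varphi_0=\prod_{k\le r}\{2\pi(1-\rho_k^2)\}^{-1/2}$. Put $\ell=\log(1/\alpha)$ and
$$\mathcal E_\ell=\Big\{a:\sum_{k\le r}a_k^2/\rho_k^2\le2\ell\Big\},\qquad\mathrm{vol}\,\mathcal E_\ell=\frac{(2\pi\ell)^{r/2}}{\Gamma(r/2+1)}\prod_{k\le r}\rho_k .$$
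The expression in the theorem equals $\alpha\varphi_0\,\mathrm{vol}\,\mathcal E_\ell$.

If $A(y)$ has $c_F$-probability at most $\alpha$ for every $y$, then
$$P_\beta\{V\in A(Y)\}\le P(\chi^2_r>2\ell)+\alpha\int\sup_{b^\top b\le2\ell}\varphi(a\mid b)\,da .$$
The first term is $O(\alpha\ell^{r/2-1})$. The integrand equals $\varphi_0$ on $\mathcal E_\ell$ and has Gaussian decay in the distance from it. The integral is therefore $\varphi_0\,\mathrm{vol}\,\mathcal E_\ell+O(\ell^{(r-1)/2})$, which proves the upper bound.

For the lower bound, let $A(y)$ say that $b$ lies in the ball with center $(a_k/\rho_k)_{k\le r}$ and standard normal probability $\alpha$. Fix $\delta\in(0,1)$. For $a\in\mathcal E_{(1-\delta)\ell}$ and small $\alpha$, the normal density exceeds $\alpha^{1-\delta/2}$ within unit distance of the center. The radius therefore tends to zero uniformly in such $a$, and $\varphi(a\mid b)\to\varphi_0$ uniformly on the ball. Hence
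$$P_\beta\{V\in A(Y)\}\ge\{1-o(1)\}\,\alpha\varphi_0\,\mathrm{vol}\,\mathcal E_{(1-\delta)\ell},$$
and letting $\delta\to0$ proves (b).

Finally, $b_k-a_k/\rho_k$ is a constant multiple of $s_k+t_k-(1+j_k)\beta_k$, the extended score at $\beta$. In Example 1 this score is proportional to $\bar v-\mu$. When $\mu=\mu_0$, the statement $A(y)$ is thus $\{\xi\le t_\alpha(y)\}$, which proves (2). □
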